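# Multi-step inertial algorithms with perturbations for split feasibility problems: upper and lower rate bounds for every memory depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step inertial terms and conjugate gradient-like directions are meant to accelerate projection algorithms for the split feasibility problem. We bound what any such device can achieve. A method of depth $m$ stores $m$ vectors, combines them linearly with coefficients that depend arbitrarily on their inner products, and calls the operator $\mathcal B$, its adjoint and the two projections. Operator products carry worst-case relative errors of size $\delta>0$.

Suppose that a solution of norm at most $R$ exists and that the singular values of $\mathcal B$ are at most $\Lambda i^{-\alpha}$. For $60\le m\le N$ and polynomially small $\delta\le N^{-1-\alpha}$, we prove that the best worst-case residual after $N$ calls is $\Lambda R\,m^{-\alpha}/N$, up to a factor $O(\log^{3\alpha}N)$. The upper bound is attained by an algorithm that needs neither $\|\mathcal B\|$ nor the singular values. Given a bound on the singular values, a variant converges strongly to the minimum-norm solution, at the price of an arbitrarily slowly growing factor.

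The lower bound holds for every coefficient rule, and already for linear equations. Thus, in this model, no fixed number of inertial or conjugate gradient-like terms improves the exponent in the rate $1/N$.

**Keywords:** Split feasibility problem; multi-step inertial method; conjugate gradient method; perturbations; oracle complexity

**AMS 2020 Classification:** 47J25; 65F10; 65K15; 90C25; 90C60

## 1 Introduction

Consider a bounded linear operator $\mathcal B:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and nonempty closed convex sets $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$. The split feasibility problem of Censor and Elfving [2] asks for

$$x\in\mathcal C\quad\text{with}\quad\mathcal Bx\in\mathcal Q.\tag{1}$$

Byrne's $\mathcal{CQ}$ algorithm [3] is the projected gradient method for $\frac12\operatorname{dist}(\mathcal Bx,\mathcal Q)^2$. Yang [4] replaced the two sets by half-spaces to simplify the projections.

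Many later algorithms seek speed by keeping more of the past. Polyak's inertial term [5] uses one earlier displacement. The multi-step schemes in [6, 7] use several:

$$w_n=x_n+\sum_{i=0}^{k-1}\vartheta_{n,i}(x_{n-i}-x_{n-i-1}).\tag{2}$$

Three-term conjugate gradient-like directions [8] and golden ratio averages [9] also carry information forward. Ahmad, Kumam and Seangwattana [1] combine all three devices. They prove strong convergence to the minimum-norm solution by means of algorithms with perturbations, and they report acceleration in experiments, but they prove no rate. This raises the question studied here: *how much acceleration can a given amount of memory provide, if the algorithm must tolerate perturbations?*

If only $\|\mathcal B\|$ is taken into account, the answer is known. When (1) has a solution of norm at most $R$, one inertial term gives the residual $O(\|\mathcal B\|R/N)$ after $N$ steps [10], and more memory cannot improve this order [11]. However, the operators of inverse problems usually have decaying singular values $\sigma_i$. If $\sigma_i=O(i^{-\alpha})$, then for a linear equation in exact arithmetic the conjugate gradient method reaches $O(N^{-1-\alpha})$ with a short recurrence [12]. It is natural to hope that conjugate gradient-like directions bring this gain to (1).

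The closest results that we know are of three kinds.

- Karmarkar, O'Carroll and Sidford [13, Theorem 1.5] solve composite bilinear games with a number of products governed by a Schatten norm. Their method stores a growing model of the operator, and operations on the composite term are free. Geometry-dependent rates for black-box minimization appear in [14, 15].
- Greenbaum [16] showed that the conjugate gradient method in finite precision behaves like the exact method on a matrix whose eigenvalues are spread over tiny intervals. Musco, Musco and Sidford [17] showed that her bound can predict $\Omega(\kappa^{1/5})$ steps, at condition number $\kappa$, where exact arithmetic needs only polylogarithmically many. They asked whether fewer than $\operatorname{poly}(\kappa)$ steps can be expected in finite precision. These results analyze one algorithm and do not give lower bounds for others.
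- Trade-offs between bits of memory and queries are known for nonsmooth minimization and for separation oracles [18, 19]. They concern other oracles and do not involve the spectrum.

We answer the question, up to logarithms, in the model of Definitions 1 and 2. For $\sigma_i\le i^{-\alpha}$, depth $60\le m\le N$ and polynomially small errors $\delta\le N^{-1-\alpha}$, the optimal residual is of order

$$\frac{R}{m^{\alpha}N}.\tag{3}$$

Depth $N^\mu$ therefore gives the exponent $1+\alpha\mu$. The conjugate gradient exponent $1+\alpha$ is attainable for arbitrary closed convex sets, but it requires depth $N^{1-o(1)}$. The lower bound rests on a converse of Greenbaum's theorem that is valid for all methods of bounded depth.

Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 proves the lower bound. Section 5 derives (3) and other consequences, Section 6 concludes, and Section 7 lists the notation.

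## 2 Preliminaries

The letters $c$ and $K$ denote positive absolute constants whose values may change. Logarithms are natural. We write $\Omega$ for the solution set of (1) and call $\operatorname{dist}(\mathcal Bx,\mathcal Q)$ the *residual* of $x\in\mathcal C$. The projection onto a closed convex set $D$ satisfies

$$\langle x-P_Dx,\;y-P_Dx\rangle\le0\qquad(y\in D).\tag{4}$$

The singular values are $\sigma_i(\mathcal B)=\inf\{\|\mathcal B-F\|:\operatorname{rank}F<i\}$. They are the same for $\mathcal B^*$. Put

$$\tau_m(\mathcal B)=\sup_{k\ge1}\;e^{-m/k}\big(\sigma_1(\mathcal B)\cdots\sigma_k(\mathcal B)\big)^{1/k}.$$

This quantity is familiar from the theory of entropy numbers [20]. We need only its immediate consequence

$$\sum_{i\ge1}\log\max\{1,\sigma_i(\mathcal B)/t\}\le m\qquad\text{whenever }t>0\text{ and }t\ge\tau_m(\mathcal B).\tag{5}$$

**Definition 1** A *method of depth $m$* stores at most $m$ vectors, each in $\mathcal H_1$ or $\mathcal H_2$, all initially zero. It may repeatedly do any of the following.

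- Read the inner product of two stored vectors of the same space.
- Overwrite a stored vector with a linear combination of stored vectors of one space.
- Make a *call*: apply $\mathcal B$, $\mathcal B^*$, $P_{\mathcal C}$ or $P_{\mathcal Q}$ to a stored vector and overwrite a stored vector with the result.

The operations and their coefficients may depend in any way on all numbers read so far and on random choices. The output is a stored vector of $\mathcal H_1$. Only calls are counted.

Scalar memory and scalar computation are unrestricted, so adaptive step lengths, line searches, restarts and all the usual conjugate gradient coefficients are allowed. A scheme that uses (2) and a fixed number of auxiliary vectors has depth $k+O(1)$.

**Definition 2** Products are *$\delta$-accurate* if a call to $\mathcal B$ at $x$ returns $\mathcal Bx+e$ with $\|e\|\le\delta\|\mathcal B\|\|x\|$, and likewise for $\mathcal B^*$. The errors are otherwise arbitrary and may depend on the past. All other operations are exact.

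Let $\Gamma_p$ denote the Gaussian measure with mean $p$ and identity covariance. We apply it only to sets defined by finitely many linear functionals. Masses and centroids can thus be computed in any finite-dimensional subspace containing $p$ and those functionals.

**Lemma 1** *The following statements hold.*

1. *[21] If $\Pi$ is a polyhedron of positive mass, every closed half-space containing the centroid of $\Gamma_p$ restricted to $\Pi$ contains at least the fraction $1/e$ of the mass of $\Pi$.*
2. *[22] If $S$ is a finite intersection of slabs symmetric about $0$, and $S'$ is one more such slab, then $\Gamma_0(S\cap S')\ge\Gamma_0(S)\Gamma_0(S')$.*
3. *If $S=-S$, then $\Gamma_p(z+S)\ge e^{-\|z-p\|^2/2}\,\Gamma_0(S)$.*

The third statement follows by averaging the density at $z+y$ and $z-y$. We also use the minimax theorem [23]: a continuous convex-concave function on a product of convex sets, one of them compact, satisfies $\inf\sup=\sup\inf$.

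## 3 An algorithm of prescribed depth with perturbations

**Assumption 1**

(A1) Problem (1) has a solution of norm at most $R$, where $R>0$ is given.

(A2) An integer $m\ge1$ and a tolerance $\varepsilon>0$ are given. Products are $\delta$-accurate with $\delta\|\mathcal B\|R\le\varepsilon/2200$.

The algorithm tries the values $n=m,2m,4m,\dots$. For each of them it rescales the problem by

$$s=\frac{\varepsilon n}{9R},\qquad\rho=\frac R{\sqrt n},\qquad A=\frac{\mathcal B}s,\qquad\mathcal C'=\frac{\mathcal C}\rho,\qquad\mathcal Q'=\frac{\mathcal Q}{s\rho}.\tag{6}$$

The rescaled problem has a solution $\xi^*$ with $\|\xi^*\|\le\sqrt n$. We work in $\mathcal Z=\mathcal H_1\times\mathcal H_2$ and write $[A\xi]$ for a computed product.

---

**Algorithm 1** One epoch with anchor $p\in\mathcal Z$

**Initialization:** Set $\Pi_0=\mathcal Z$ and $j=1$.

**Step 1.** Let $z_j=(\xi_j,\mu_j)$ be the centroid of $\Gamma_p$ restricted to $\Pi_{j-1}$.

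**Step 2.** Compute

$$x_j=P_{\mathcal C'}(\xi_j-[A^*\mu_j]),\qquad y_j=P_{\mathcal Q'}([A\xi_j]+\mu_j),$$

$$w_j=(u_j,v_j)=(x_j-\xi_j,\;[A\xi_j]-y_j),\qquad G_j=(u_j-[A^*v_j],\;[Au_j]+v_j).$$

Define $\Phi_j(z)=\langle G_j,z-z_j\rangle-\frac12\|w_j\|^2$.

**Step 3.** If there are convex weights $\pi_1,\dots,\pi_j$ such that $\bar\Phi=\sum_i\pi_i\Phi_i$ is less than $8$ throughout the ball $\|z-p\|\le\sqrt m$, return $\bar G=\sum_i\pi_iG_i$ and $\bar x=\sum_i\pi_ix_i$.

**Step 4.** If $j=14m$, report failure. Otherwise set $\Pi_j=\Pi_{j-1}\cap\{z:\langle G_j,z-z_j\rangle\ge0\}$, increase $j$ by one and go to Step 1.

---

**Algorithm 2** Multi-step algorithm of depth $60m$

**Initialization:** Set $n=m$.

**Step 1.** Rescale by (6). Set $p_0=0$ and $t=0$.

**Step 2.** Run Algorithm 1 with anchor $p_t$. If it fails, double $n$ and go to Step 1. Otherwise call its output $\bar G_t,\bar x_t$. If $\bar G_t=0$, return $\rho\bar x_t$. If not, set

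$$\omega_t=\sqrt m/\|\bar G_t\|,\qquad p_{t+1}=p_t+\omega_t\bar G_t.$$

**Step 3.** If $(t+1)m\ge2n$ or $\|p_{t+1}\|\ge3\sqrt n$, return $\rho\sum_{i\le t}\omega_i\bar x_i\big/\sum_{i\le t}\omega_i$. Otherwise increase $t$ by one and go to Step 2.

---

**Remark 1**

- The vector $z_j-p$ is a linear combination of $G_1,\dots,G_{j-1}$. Its coefficients and the weights $\pi_i$ are determined by inner products.
- An epoch keeps three vectors per step, namely $x_j$ and the two components of $G_j$, and discards them when it ends. The anchor, the running sum and the temporary vectors number fewer than $18$. The depth is therefore at most $60m$.
- The half-spaces of Step 2 are of the type used in primal-dual projective splitting [24]. Cutting at centroids goes back to Levin and Newman [25], and the weights form an accuracy certificate in the sense of [26].

If the test in Step 3 of Algorithm 1 fails at step $j$, the minimax theorem gives a point $z$ with

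$$\|z-p\|\le\sqrt m,\qquad\Phi_i(z)\ge8\quad(i\le j).\tag{7}$$

In that case $G_j\ne0$, and so $w_j\ne0$. Applying Lemma 1(1) to both sides of the cut gives

$$3^{-j}\le\Gamma_p(\Pi_j)\le(2/3)^j.\tag{8}$$

In particular, the centroids are well defined.

**Lemma 2** *Every point $z_j$ generated during Algorithm 2 satisfies $\|z_j\|\le9\sqrt n$.*

**Proof** By Lemma 1(1) and (8), the half-space $\{z:\langle z-z_j,z_j-p\rangle\ge0\}$ has $\Gamma_p$-mass at least $3^{-j}$. Its mass is also at most $e^{-\|z_j-p\|^2/2}$. Hence $\|z_j-p\|^2\le28m\log3\le36n$. Every anchor has norm less than $3\sqrt n$. ∎

Put $M(u,v)=(u-A^*v,\;Au+v)$ and $\theta=\delta\|A\|$. By Definition 2, (6) and (A2),

$$\|G_j-Mw_j\|\le\theta\|w_j\|,\qquad121\,n\theta\le\tfrac12.\tag{9}$$

**Lemma 3** *Under Assumption 1, if $z^*=(\xi^*,\mu^*)$ with $\|\mu^*\|\le\sqrt n$, then*

$$\Phi_j(z^*)\ge\langle\mu^*,Ax_j-y_j\rangle-1.$$

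**Proof** Drop the index $j$, so that $z=(\xi,\mu)$ is the centroid. Write $[A\xi]=A\xi+e_1$, $[A^*\mu]=A^*\mu+e_2$ and $\Delta=\xi^*-\xi$. Apply (4) to the two projections, with the points $\xi^*\in\mathcal C'$ and $A\xi^*\in\mathcal Q'$:

$$\langle u+A^*\mu+e_2,\;\Delta-u\rangle\ge0,\qquad\langle v+\mu,\;A\Delta+v-e_1\rangle\le0.$$

Subtract the second inequality from the first, and add $\langle\mu^*,Au+v\rangle$ to both sides. Since $Au+v=Ax-y+e_1$, we obtain

$$\langle Mw,z^*-z\rangle-\|w\|^2\ge\langle\mu^*,Ax-y\rangle-\langle e_2,\Delta-u\rangle-\langle e_1,v+\mu-\mu^*\rangle.$$

Let $Z=11\sqrt n$. By Lemma 2, both $\|z\|$ and $\|z^*-z\|$ are at most $Z$. The last two terms together are at most $\theta Z(Z+\|w\|)$ in absolute value. Replacing $Mw$ by $G$ costs at most $\theta Z\|w\|$. By (9), the total loss is at most

$$\theta Z^2+2\theta Z\|w\|\le\theta Z^2+2\theta^2Z^2+\tfrac12\|w\|^2\le1+\tfrac12\|w\|^2.\qquad∎$$

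**Lemma 4** *Under Assumption 1, no epoch fails when $s\ge2\tau_m(\mathcal B)$.*

**Proof** Suppose that an epoch fails. Put $k=14m$, define $\Pi_k$ as in Step 4, and take $z$ as in (7) with $j=k$. Let

$$S=\{y:|\langle G_j,y\rangle|\le4\|w_j\|\text{ for all }j\le k\}.$$

Since $\langle G_j,z-z_j\rangle\ge8+\frac12\|w_j\|^2\ge4\|w_j\|$, we have $z+S\subseteq\Pi_k$. By (8) and Lemma 1(3),

$$(2/3)^k\ge e^{-m/2}\,\Gamma_0(S).\tag{10}$$

The set $S$ contains the intersection of

$$S_1=\{y:|\langle Mw_j,y\rangle|\le2\|w_j\|\text{ for all }j\le k\}$$

with the $k$ slabs $|\langle G_j-Mw_j,y\rangle|\le2\|w_j\|$. By (9), each of these slabs has mass at least $0.95$. Lemma 1(2) gives $\Gamma_0(S)\ge0.95^k\,\Gamma_0(S_1)$.

Let $W=\operatorname{span}\{w_1,\dots,w_k\}$, and let $y$ have law $\Gamma_0$. Define $\zeta\in W$ by $\langle\zeta,w\rangle=\langle y,Mw\rangle$ for $w\in W$. Then $\zeta$ is a centered Gaussian vector whose covariance $T$ satisfies

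$$\langle Tw,w\rangle=\|Mw\|^2=\|w\|^2+\|Au\|^2+\|A^*v\|^2,\qquad w=(u,v)\in W.$$

As $T\succeq I$, the density of $\zeta$ is at least $(\det T)^{-1/2}$ times the standard Gaussian density on $W$. Lemma 1(2) now gives $\Gamma_0(S_1)\ge0.95^k(\det T)^{-1/2}$.

By the min-max principle, the eigenvalues of $T$ are $1+t_i^2$ with $0\le t_i\le\sigma_{\lceil i/2\rceil}(\mathcal B)/s$. We have $1+t^2\le\frac54\max\{1,2t\}^2$. Hence (5), applied at $s/2$, yields $(\det T)^{1/2}\le(5/4)^{k/2}e^{2m}$.

Altogether $\Gamma_0(S)\ge0.8^ke^{-2m}$. By (10), $1.2^k\le e^{5m/2}$, which is false for $k=14m$. ∎

**Theorem 1** *Under Assumption 1, Algorithm 2 is a deterministic method of depth at most $60m$ that returns $x\in\mathcal C$ with $\operatorname{dist}(\mathcal Bx,\mathcal Q)\le\varepsilon$. It makes at most*

$$336\max\{m,\;36\,\tau_m(\mathcal B)R/\varepsilon\}\tag{11}$$

*calls. Its only inputs are $m$, $R$ and $\varepsilon$.*

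**Proof** For each $n$ there are at most $2n/m$ epochs. Each has at most $14m$ steps of six calls, so that value of $n$ costs at most $168n$ calls. By Lemma 4, the algorithm stops no later than the first $n\ge18\tau_m(\mathcal B)R/\varepsilon$. Summing over $n$ gives (11).

Consider the final value of $n$. We claim that the convex weights which define the output from the points $x_j$ give a combination $\Phi$ of the functions $\Phi_j$ with

$$\Phi(z)<8\qquad\text{whenever }\|z\|^2\le2n.\tag{12}$$

If the algorithm stops with $\bar G_t=0$, then $\Phi=\bar\Phi_t$ is constant and (12) holds.

Otherwise, let $L$ be the number of epochs. Since $\|p_{t+1}-p_t\|=\sqrt m$, we have $\bar\Phi_t(p_{t+1})<8$. Thus, for every $z$,

$$2\omega_t(\bar\Phi_t(z)-8)<2\langle p_{t+1}-p_t,\;z-p_{t+1}\rangle=\|z-p_t\|^2-\|z-p_{t+1}\|^2-m.$$

Summation gives

$$2\sum_{t<L}\omega_t(\bar\Phi_t(z)-8)<\|z\|^2-\|z-p_L\|^2-Lm.$$

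Either stopping condition makes the right side nonpositive when $\|z\|^2\le2n$. This proves (12).

Let $\hat x\in\mathcal C'$ and $\hat y\in\mathcal Q'$ be the combinations of the $x_j$ and the $y_j$ with the same weights. By Lemma 3 and (12), $\langle\mu^*,A\hat x-\hat y\rangle<9$ whenever $\|\mu^*\|\le\sqrt n$. The output $x=\rho\hat x$ therefore satisfies

$$\operatorname{dist}(\mathcal Bx,\mathcal Q)\le s\rho\,\|A\hat x-\hat y\|\le9sR/n=\varepsilon.\qquad∎$$

The minimum-norm solution $x^\dagger=P_\Omega0$ can be approximated at almost the same cost.

**Theorem 2** *Assume (A1), and let $\tau>0$ be a known upper bound for $\tau_m(\mathcal B)$. Let $k\ge1$ be an integer, let $0<\varepsilon\le\tau R$, and let products be $\delta$-accurate with $\delta(\|\mathcal B\|+\tau)R\le\varepsilon/2200$. Then a method of depth $O(m)$ finds, with $O(k(m+\tau R/\varepsilon))$ calls, a point $x\in\mathcal C$ such that*

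$$\operatorname{dist}(\mathcal Bx,\mathcal Q)\le3\varepsilon,\qquad\|x\|\le\|x^\dagger\|+R/k+\varepsilon/\tau.$$

*These points converge strongly to $x^\dagger$ as $\varepsilon\to0$ and $k\to\infty$, however slowly $k$ grows.*

**Proof** Put $\mathcal B'x=(\mathcal Bx,\tau x)$ and $\mathcal Q_r=\mathcal Q\times\{x:\|x\|\le\tau r\}$. Since $\sigma_i(\mathcal B')\le2\max\{\sigma_i(\mathcal B),\tau\}$, inequality (5) gives $\tau_m(\mathcal B')\le2\tau$.

For $r=R/k,2R/k,\dots,R$, run Algorithm 2 on $(\mathcal B',\mathcal C,\mathcal Q_r)$, abandoning a run that exceeds $336\max\{m,72\tau R/\varepsilon\}$ calls. Accept the first output with

$$\|x\|\le r+\varepsilon/\tau\qquad\text{and}\qquad\operatorname{dist}([\mathcal Bx],\mathcal Q)\le2\varepsilon.$$

Every output lies in $\mathcal C$. The first test implies $\|x\|\le2R$, so that $\|[\mathcal Bx]-\mathcal Bx\|\le\varepsilon$. By Theorem 1, acceptance occurs no later than the first $r\ge\|x^\dagger\|$. This proves both bounds.

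In the limit, every weak cluster point solves (1) and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. Weak convergence together with $\limsup\|x\|\le\|x^\dagger\|$ gives strong convergence. ∎

## 4 A lower bound for all algorithms of prescribed depth

The hard problems have $\mathcal C=\mathcal H_1$ and $\mathcal Q=\{b\}$. A call to $P_{\mathcal C}$ then copies a vector, and a call to $P_{\mathcal Q}$ loads $b$.

We first show that a method of depth $m$ cannot distinguish an eigenvalue of multiplicity $m+2$ from an arbitrary spectrum in a tiny interval around it.

**Lemma 5** *Let $\beta_1,\dots,\beta_J>0$. Let $\tilde S=\bigoplus_j\tilde S_j$ be a self-adjoint operator on a Hilbert space $\tilde H=\bigoplus_j\tilde H_j$, with $\|\tilde S_j-\beta_jI\|\le\delta\beta_j$, and let $\tilde b\in\tilde H$. Put*

$$H=\bigoplus_{j=1}^J\mathbb R^{m+2},\qquad S=\bigoplus_{j=1}^J\beta_jI,$$

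*and fix $b\in H$ with $\|b_j\|=\|\tilde b_j\|$ for all $j$.*

*For every method of depth $m$, each product $Sx$ can be perturbed by at most $\delta\|Sx\|$ so that the perturbed run on $(S,b)$ reads the same numbers, and performs the same operations, as the exact run on $(\tilde S,\tilde b)$. The outputs satisfy*

$$\|\tilde S\tilde x-\tilde b\|\le\|Sx-b\|+\delta\|Sx\|.\tag{13}$$

**Proof** Use the same random choices in both runs. At any moment, let $W_j\subseteq\tilde H_j$ be spanned by $\tilde b_j$ and the $j$-th components of the vectors stored in the exact run. Then $\dim W_j\le m+1$.

We maintain linear isometries $I_j:W_j\to\mathbb R^{m+2}$ such that $\bigoplus_jI_j$ maps $\tilde b$ to $b$ and maps each stored vector to its counterpart in the perturbed run. Such isometries exist initially. While they exist, both runs read the same inner products and so choose the same operations. Forming a linear combination or loading the right-hand side only restricts the isometries.

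Suppose that a product is requested at $\tilde x$ and $x$, respectively. The space $W_j+\mathbb R\,\tilde S_j\tilde x_j$ has dimension at most $m+2$, so $I_j$ extends isometrically to it. In the perturbed run, return the vector with components $I_j\tilde S_j\tilde x_j$. Its error in block $j$ has norm

$$\|I_j\tilde S_j\tilde x_j-\beta_jx_j\|=\|(\tilde S_j-\beta_jI)\tilde x_j\|\le\delta\beta_j\|x_j\|.$$

The total error is thus at most $\delta\|Sx\|$. After the result has been stored, restrict $I_j$ to the new $W_j$.

Finally, make one more extension at the output. It maps $\tilde S\tilde x-\tilde b$ isometrically to $Sx+e-b$ with $\|e\|\le\delta\|Sx\|$, which gives (13). ∎

Next we show that Markov's inequality at an endpoint survives when $[0,1]$ is replaced by a few tiny intervals. Intervals at geometrically decreasing scales were also used in [17]. Here they yield the full order $n^2$.

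**Lemma 6** *There are absolute constants $K_1,\delta_0>0$ with the following property. Let $n\ge3$ and $0<\delta\le\delta_0/n$. There exist at most $K_1\log^2n\,\log(1/\delta)$ numbers $\lambda_j\in[1/(K_1n^2),1]$, one of them equal to $1$, such that the intervals $E_j=[\lambda_je^{-\delta},\lambda_je^{\delta}]$ are disjoint and*

$$|F'(0)|\le K_1n^2\max_{\lambda\in\bigcup_jE_j}|F(\lambda)|\tag{14}$$

*for every polynomial $F$ of degree at most $n$ with $F(0)=0$.*

**Proof** Put

$$\gamma=\frac12-\frac1{4\log n},\qquad\eta=\frac{c_0}{\log n\,\log(1/\delta)},\qquad\lambda_j=e^{-j\eta}\quad(j=0,1,2,\dots),$$

where $c_0$ is a small absolute constant. Then $\gamma\in(\frac14,\frac12)$. Since $\eta\ge c_0/\log^2(1/\delta)$, we may choose $\delta_0$, after $c_0$, so that $4\delta\le\eta\le\frac12$. The intervals $E_j$ are then disjoint. We work with all of them first and truncate at the end.

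For $z\in\mathbb C$ define

$$V(z)=\frac1{2\delta}\int_{-\delta}^{\delta}\log|1-ze^{-t}|\,dt,\qquad U(z)=\frac1W\sum_{j\ge0}\lambda_j^\gamma\,V(z/\lambda_j),\qquad W=\sum_{j\ge0}\lambda_j^\gamma\ge\frac2\eta.$$

The function $V$ is continuous, bounded below and harmonic off $E_0$, and it equals $\log|z|+O(1)$ near infinity. It follows that $U$ is bounded below, continuous away from $0$, and harmonic off the compact set $E_\infty=\{0\}\cup\bigcup_jE_j$. Also $U(z)=\log|z|+O(1)$ near infinity.

*Claim 1: $U\ge0$ on every $E_i$.*

Let $\varphi(y)=\log|1-e^y|$ and $f(y)=e^{-\gamma y}\varphi(y)$. Take $z=\lambda_ie^{t'}$ with $|t'|\le\delta$. Write $h=t'-t$, so that $|h|\le2\delta\le\eta/2$.

Substitute $l=j-i$ in the series for $U$. Since $\varphi<0$ on the negative axis, adding the terms with $l<-i$ decreases the sum. Hence

$$\frac{W\,U(z)}{\lambda_i^\gamma}\ge\frac1{2\delta}\int_{-\delta}^{\delta}\Big(\varphi(h)+e^{\gamma h}\sum_{l\ne0}f(l\eta+h)\Big)\,dt.\tag{15}$$

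As $\varphi(h)\ge\log|h|-|h|$, the first term has average at least $\log\delta-2$.

For the sum, we use the classical Mellin integral

$$\int_{\mathbb R}f(y)\,dy=\int_0^\infty r^{-\gamma-1}\log|1-r|\,dr=\frac\pi\gamma\cot(\pi\gamma)\ge\frac4{\log n}.$$

The function $f$ is negative for $0<|y|<\eta/2$, so the same lower bound holds for its integral over $|y|\ge\eta/2$.

Uniformly in $\gamma$, we have $|f'(y)|\le K/|y|$ for $0<|y|\le1$ and $|f'(y)|\le Ke^{-|y|/5}$ for $|y|\ge1$. The variation of $f$ on $|y|\ge\eta/2$ is therefore at most $K\log(1/\eta)\le K\log(1/\delta)$.

The point $l\eta+h$ lies in $[(l-\frac12)\eta,(l+\frac12)\eta]$. Comparing the Riemann sum with the integral gives

$$\eta\sum_{l\ne0}f(l\eta+h)\ge\frac4{\log n}-K\eta\log\frac1\delta\ge\frac2{\log n}$$

when $c_0$ is small. Since $e^{\gamma h}\ge\frac12$, the right side of (15) is at least $(c_0^{-1}-1)\log(1/\delta)-2>0$.

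*Claim 2: $U(z)\le K|z|^\gamma$ for $z\neq0$.*

With $r_j=|z|/\lambda_j$ we have

$$V(z/\lambda_j)\le\log(1+2r_j)\le K\min\{r_j,r_j^{1/8}\}.$$

Thus $\lambda_j^\gamma V(z/\lambda_j)\le K|z|^\gamma e^{-|\log r_j|/8}$. The numbers $\log r_j$ have spacing $\eta$, so these terms sum to at most $K|z|^\gamma/\eta$. Dividing by $W$ proves the claim.

*Conclusion.* We argue as in the Bernstein–Walsh lemma. Let $F\not\equiv0$ and $a=\max_{E_\infty}|F|$. The function $\log|F|-nU$ is subharmonic off $E_\infty$ and bounded above near infinity. By Claim 1, its upper limit at each point of each $E_i$ is at most $\log a$. It tends to $-\infty$ at $0$, because $F(0)=0$. The maximum principle gives $|F|\le ae^{nU}$.

For $|z|\le n^{-2}$, Claim 2 gives $nU(z)\le Kn^{1-2\gamma}=K\sqrt e$. By Schwarz's lemma, there is an absolute constant $K_2\ge1$ such that

$$|F(z)|\le K_2an^2|z|\qquad(|z|\le n^{-2}).$$

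In particular, $|F'(0)|\le K_2n^2a$.

The same bound gives $|F(z)|\le a/2$ for $|z|\le1/(2K_2n^2)$. So the maximum $a$ is attained on an interval with $\lambda_j\ge1/(4K_2n^2)$. There are at most $1+\eta^{-1}\log(4K_2n^2)$ such intervals, and we keep only these. ∎

**Theorem 3** *There are absolute constants $c,K>0$ with the following property. Let $m,N\ge1$, $\delta\in(0,1)$ and $\sigma,R>0$. Suppose that $\mathcal H_1$ and $\mathcal H_2$ have dimension at least*

$$d=\big\lceil Km\log^2(3N)\,\log(3N/\delta)\big\rceil.$$

*Then there is a problem (1) with $\mathcal C=\mathcal H_1$, $\mathcal Q=\{b\}$, $\operatorname{rank}\mathcal B\le d$, $\|\mathcal B\|=\sigma$ and a solution of norm at most $R$, on which the following holds. For every method of depth $m$ that uses at most $N$ products, there are $\delta$-accurate products for which its output satisfies*

$$\|\mathcal Bx-b\|\ge c\,\frac{\sigma R}N.$$

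**Proof** By scaling, we may take $\sigma=1$ and $R=2$. Let $\delta'=\min\{\delta/2,\delta_1/N\}$, where $\delta_1$ is a small absolute constant. Apply Lemma 6 with $n=2N+3$ and width $\delta'$. Let $E$ be the union of the resulting $J$ intervals.

If $q$ is a real polynomial of degree at most $N+1$ with $q(0)=1$, then (14) applied to $F(\lambda)=\lambda q(\lambda)^2$ gives $\max_E\lambda q(\lambda)^2\ge1/(K_1n^2)$. The probability measures on $E$ form a weak-* compact convex set. By the minimax theorem, there is one such measure $\nu$ with

$$\Big(\int\lambda\,q(\lambda)^2\,d\nu\Big)^{1/2}\ge\frac{c_2}N\qquad\text{for all these }q.\tag{16}$$

Here $c_2$ is an absolute constant that does not depend on $\delta_1$. We require $\delta_1\le c_2/8$.

Let $\tilde H=L^2(\nu)=\bigoplus_jL^2(\nu|_{E_j})$. Let $\tilde S$ be multiplication by $\sqrt\lambda$, and put $\tilde b(\lambda)=\sqrt\lambda$ and $\beta_j=\sqrt{\lambda_j}$. Then $\|\tilde S_j-\beta_jI\|\le\delta'\beta_j$. Take $H$, $S$ and $b$ from Lemma 5. We have

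$$\dim H=(m+2)J\le d,\qquad\|b\|\le2,\qquad\|S^{-1}b\|^2=\sum_j\int_{E_j}\frac{\lambda}{\lambda_j}\,d\nu\le4.$$

Identify $H$ with subspaces $X\subseteq\mathcal H_1$ and $Y\subseteq\mathcal H_2$, and regard $b$ as a point of $Y$. Let $\mathcal B$ act as $S$ from $X$ to $Y$ and vanish on $X^\perp$. Perturb the products as in Lemma 5.

Consider the exact run. By induction, every stored vector of the first space is an odd polynomial in $\tilde S$ applied to $\tilde b$, and every stored vector of the second space is an even one. The degrees are at most $N$. Hence $\tilde b-\tilde S\tilde x=q(\tilde S^2)\tilde b$ for a polynomial $q$ covered by (16). Now (13) gives

$$\frac{c_2}N\le\|Sx-b\|+\delta'\big(\|Sx-b\|+\|b\|\big)\le2\|Sx-b\|+\frac{c_2}{4N}.$$

This proves the theorem. ∎

**Remark 2**

- The hard problem does not depend on the method. Only the errors do.
- In infinite-dimensional spaces, the bound also covers methods that load vectors from a finite list fixed in advance, such as initial points. Choose $X$ and $Y$ orthogonal to the list. The components in $X^\perp$ and $Y^\perp$ are annihilated by the products and can be carried identically in both runs of Lemma 5.
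- The assumption $\delta>0$ is needed for these examples. With exact products, the conjugate gradient method solves them in $J$ iterations.

## 5 Applications

### Operators with polynomially decaying singular values

Fix $\alpha,\Lambda,R>0$ and infinite-dimensional spaces. Consider all problems (1) that have a solution of norm at most $R$ and satisfy $\sigma_i(\mathcal B)\le\Lambda i^{-\alpha}$ for all $i$. Let $\mathcal E(N,m,\delta)$ be the infimum of the residuals that a method of depth $m$ can guarantee on this class, using at most $N$ calls with $\delta$-accurate products.

**Corollary 1** *For $60\le m\le N$ and $\delta\in(0,1)$,*

$$\frac{c_\alpha\Lambda R}{N\big(m\log^2(3N)\log(3N/\delta)\big)^{\alpha}}\;\le\;\mathcal E(N,m,\delta)\;\le\;K_\alpha\Lambda R\Big(\frac1{Nm^\alpha}+\delta\Big).$$

*In particular, if $N^{-r}\le\delta\le N^{-1-\alpha}$ for a fixed $r$, then $\mathcal E(N,m,\delta)$ equals $\Lambda R/(Nm^\alpha)$ up to a factor $O_{\alpha,r}(\log^{3\alpha}N)$.*

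**Proof** For the lower bound, apply Theorem 3 with $\sigma=\Lambda d^{-\alpha}$.

For the upper bound, the inequality $k!\ge(k/e)^k$ gives

$$\tau_{m'}(\mathcal B)\le\Lambda\sup_{k>0}e^{-m'/k}(e/k)^\alpha=\Lambda(\alpha/m')^\alpha.$$

If $N\ge336$, apply Theorem 1 with $m'=\max\{1,\lfloor m/336\rfloor\}$ and

$$\varepsilon=\Lambda R\max\{12096\,(\alpha/m')^\alpha/N,\;2200\,\delta\}.$$

The depth is at most $m$, and (11) is at most $N$. If $N<336$, return $P_{\mathcal C}0$, whose residual is at most $\Lambda R$. ∎

**Remark 3** Consider Algorithms 4, 5, 7 and 8 of [1], with inertial terms drawn from the last $k$ displacements. Describe $\mathcal C=\mathcal H_1$ by the level function $-1$, and $\mathcal Q=\{b\}$ by $\frac12\|\cdot-b\|^2$. Their half-space projections are then linear combinations with coefficients given by inner products, so these algorithms have depth $k+O(1)$.

By Theorem 3 and Remark 2, under errors of relative size $N^{-r}$ their worst-case residual on the above class after $N\ge2$ iterations is at least

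$$c_{\alpha,r}\,\frac{\Lambda R}{N(k\log^3N)^{\alpha}}.$$

This remains true for any other choice of their inertial, golden ratio or conjugate gradient coefficients that is based on inner products.

### Operators of finite rank

For finite rank, the effect of memory has a threshold near the rank.

**Corollary 2** *Consider problems with $\operatorname{rank}\mathcal B\le d$, $\|\mathcal B\|\le1$ and a solution in the unit ball. Fix $r\ge2$, let $\varepsilon$ be sufficiently small, and let $\delta=\varepsilon^r$.*

1. *A method of depth $O(d\log(1/\varepsilon))$ reaches residual $\varepsilon$ with $O(d\log(1/\varepsilon))$ calls.*
2. *Every method of depth at most $c_rd/\log^3(1/\varepsilon)$ needs at least $c/\varepsilon$ products in the worst case.*

**Proof** Here $\tau_m(\mathcal B)\le e^{-m/d}$, so the first statement is Theorem 1 with $m=\lceil d\log(1/\varepsilon)\rceil$. The second is Theorem 3 with $\sigma=R=1$ and $N$ a small constant multiple of $1/\varepsilon$. ∎

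### Positive definite linear systems

For a system $Sx=b$, a method of depth $m$ stores its vectors in a single space. It may multiply by $S$ or load $b$.

**Corollary 3** *Let $\kappa$ be sufficiently large, $m\ge1$ and $\delta\in(0,1)$. There is a positive definite system $Sx=b$, with $b\ne0$, of condition number at most $\kappa$ and order at most $Km\log^2\kappa\,\log(\kappa/\delta)$, with the following property. For every method of depth $m$ using at most $c\sqrt\kappa$ products, there are $\delta$-accurate products for which*

$$\|Sx-b\|\ge c\,\kappa^{-1/2}\|b\|.$$

**Proof** Repeat the proof of Theorem 3 with $N=\lfloor c\sqrt\kappa\rfloor$. This time let $\tilde S$ be multiplication by $\lambda$, put $\beta_j=\lambda_j$, and keep $\tilde b=\sqrt\lambda$. The condition number of $S$ is at most $K_1(2N+3)^2\le\kappa$.

Lemma 5 applies with $2\delta'$. The exact residual is $q(\tilde S)\tilde b$ with $\deg q\le N+1$ and $q(0)=1$. Hence (13) and (16) give $c_2/N\le2\|Sx-b\|+c_2/(2N)$, and $\|b\|\le2$ finishes the proof. ∎

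For worst-case errors in the products, this gives a negative answer to the question of [17], and it does so for every short recurrence. It makes no assertion about the rounding errors of a particular machine.

## 6 Conclusion

For polynomially decaying singular values and polynomially small perturbations, depth $m$ improves the optimal residual for (1) by the factor $m^{-\alpha}$, up to logarithms. In this setting, multi-step inertia can improve the exponent of convergence only if the number of retained vectors grows like a power of the number of calls.

The results count calls and stored vectors. They do not count the scalar work of finding centroids in dimension at most $14m$, and we claim no practical speed-up. The lower bound is a worst case over operators and errors, and it does not cover methods that read coordinates or draw random test vectors. Two questions remain open: the exact logarithmic factor, and whether nonlinear constraints force a similar trade-off when products are exact.

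## 7 Appendix

**Table 1.** Main notation

| Symbol | Meaning |
|---|---|
| $m$, $N$ | Depth parameter and number of calls |
| $\delta$, $\varepsilon$ | Relative error of products and target residual |
| $R$, $x^\dagger$ | Bound on the norm of a solution, and the minimum-norm solution |
| $\sigma_i(\mathcal B)$, $\tau_m(\mathcal B)$ | Singular values and their weighted geometric-mean bound |
| $\Gamma_p$ | Gaussian measure with mean $p$ and identity covariance |
| $[A\xi]$ | Computed value of $A\xi$ |
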